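# Sample and Computational Limits of Identifying Unstable Plants from Steady State Closed Loop Outputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much data is needed to identify a possibly unstable discrete time LTI plant from the outputs of a stable feedback loop with no external excitation. The plant has known order $n$, with $p$ inputs and $p$ outputs, and the static gain is known and invertible. The loop is in steady state and is driven only by Gaussian sensor noise of known covariance. Reflecting poles across the unit circle groups generic plants with $N$ modes into families of size $2^N$. Up to factors polynomial in a condition number $\kappa\ge n$, every estimator needs $2^{4N/(p(p+1))}$ samples for a random member of any family. The same number suffices with high probability once the family is slightly perturbed at random. For these random plants with polynomial $\kappa$, polynomially many samples therefore suffice exactly when $p=\Omega(\sqrt{n/\log n})$. We also construct plants with sensitivity peak at most 4 that are identifiable from polynomially many samples, but not in polynomial time unless NP = RP.**

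## I. Introduction

An unstable linear time invariant (LTI) plant can be observed for a long time only while a controller stabilizes it. If no probing signal may be injected, a model must be obtained from the fluctuations that noise produces in the loop. Identifiability from such data is a classical subject [2].

Finite time guarantees are more recent. With random inputs, stable systems can be learned from one trajectory [3], [4], and well conditioned systems can be learned in polynomial time [5]. Closed loop guarantees with excitation appear in [6], [7]. Jones and Dahleh [1] drop the excitation and regress the output on its own past. They require a stable plant, and return to external inputs for unstable ones. They suggest that the error should also decay for a stabilized unstable plant, and leave open the limits of learning from outputs alone.

Known superpolynomial lower bounds arise from weak controllability or observability [5], [8], or from the ill conditioning of many real poles [9]. The obstruction considered here remains for well conditioned plants. Its algebraic source is the nonuniqueness of spectral factors [10], [11], whose effect on identifiability is studied in [12]. The scalar case is closely related to phase retrieval with a known end point, which is generically unique [13] and NP-hard for exact data [14]. These works do not give sample complexities.

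This paper answers the question of [1] for square plants of known order under a known invertible gain, in steady state, with Gaussian sensor noise of known covariance and no process noise. A *mode* is a real pole or a conjugate pair. Let $N$ be the number of modes, and put $d=p(p+1)/2$. Up to factors polynomial in the condition number of Definition II.2, we prove the following.

1. Every family of plants related by pole reflections requires $4^{N/d}$ samples, on average over the family (Theorem III.4).
2. The sample complexity of an individual plant is $\Delta^{-2}$ for an explicit gap $\Delta$, up to logarithms (Theorem III.5).
3. After a small random perturbation of any family, $\Delta$ is at least $2^{-N/d}$ with high probability. The exponent in the lower bound is therefore exact (Theorem III.7).
4. Identification is NP-hard under randomized reductions on a class where polynomially many samples suffice (Theorem IV.2).

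The exponent has a simple explanation. Regression locates the poles only up to reflection. The $N$ missing bits must be read from the $d$ entries of the innovation covariance, and $T$ samples determine each entry to about $\frac12\log_2T$ bits. The resulting scale $2^{-N/d}$ is familiar from balancing independent random vectors [15], [16]. Here the covariance is not a sum over modes, because matrix reflections do not commute. This is the main difficulty in results 3 and 4.

Section II fixes the model. Section III proves the statistical results. Section IV gives explicit examples and the hardness result, and Section V concludes.

## II. Notation and Preliminaries

Consider the loop

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+v_t,\qquad u_t=Ky_t, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t,y_t\in\mathbb R^p$. The data are $y_1,\dots,y_T$.

**Assumption II.1.** *The realization is minimal and $n$ is known. The gain $K$ is known and invertible, and $A+BKC$ is Schur stable. The $v_t$ are i.i.d. centered Gaussian with known nonsingular covariance. The loop is in steady state.*

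The model in [1] also includes process noise $w_t$. Its regression identity, equation (6) there, omits the terms $CA^iw_{t-1-i}$ for $i\ge1$. We work in the case $w=0$, where these terms vanish. No proof below relies on [1].

By a change of coordinates we take $K=I$ and $\operatorname{Cov}(v_t)=I$. With $G(z)=C(zI-A)^{-1}B$, the output is $y=Sv$, where $S=(I-G)^{-1}$ is the sensitivity function.

A rational matrix function is *stable* if it is analytic on $|z|\ge1$, including infinity. It is *inner* if it is also unitary on the unit circle. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for its supremum on the circle, and $\sigma_r$ for the $r$th largest singular value.

We describe plants starting from a stable one,

$$G_0(z)=\sum_{j=1}^n\frac{c_jb_j^*}{z-\lambda_j},\qquad 0<|\lambda_j|<1,$$

with distinct poles and with the triples $(\lambda_j,b_j,c_j)$ closed under conjugation. Put

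$$\beta_j(z)=\frac{1-\bar\lambda_jz}{z-\lambda_j},\qquad \mu=\prod_j|\lambda_j|,\qquad \gamma=\min_j\prod_{i\ne j}|\beta_i(\lambda_j)|^{-1}.$$

The number $\gamma$ is Carleson's measure of the separation of the poles.

**Definition II.2.** *$G_0$ is $\kappa$-regular if $S_0=(I-G_0)^{-1}$ is stable and $\kappa$ is an upper bound for*

$$2,\quad n,\quad p,\quad \|S_0\|_\infty,\quad |b_j|^{\pm1},\quad |c_j|^{\pm1},\quad (1-|\lambda_j|)^{-1},\quad \mu^{-1},\quad \gamma^{-1}.$$

Throughout, $a\lesssim b$ means $a\le\kappa^\nu b$ for an absolute constant $\nu$, which may change from line to line. Regularity implies $\|S_0^{-1}\|_\infty\lesssim1$ and $|\lambda_i-\lambda_j|\ge\kappa^{-2}$ for $i\ne j$. By the small gain theorem, a conjugate symmetric perturbation of size $\kappa^{-\nu}$, with $\nu$ large, leaves $G_0$ $2\kappa$-regular.

A *pattern* is a set $s\subseteq\{1,\dots,n\}$ that is a union of modes. There are $2^N$ patterns, and $n/2\le N\le n$.

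## III. Sample Complexity of Closed Loop Identification

We first construct the plant whose unstable poles are the reflections of those in a pattern. The next lemma is the standard Blaschke–Potapov construction [17], with the bounds we need.

For any index set $s$, let $C_s$ have columns $c_j$, $j\in s$, and define

$$Q_s=\left[\frac{c_i^*c_j}{1-\bar\lambda_i\lambda_j}\right]_{i,j\in s},\qquad M_s=I-C_sQ_s^{-1}C_s^*. \tag{2}$$

**Lemma III.1.** *Let $G_0$ be $\kappa$-regular. For every index set $s$ we have $\|Q_s^{\pm1}\|\lesssim1$, and there is an inner $\Theta_s$ with $\Theta_s(\infty)=M_s^{1/2}$ such that:*

*(a) $\Theta_s$ is a product of factors $I+(\beta_j-1)P_j$, $j\in s$, and a constant unitary matrix. Each $P_j$ is a rank one orthogonal projection, and $\Theta_s^{-1}(\lambda_j)c_j=0$ for $j\in s$.*

*(b) $\Theta_s(z)\Theta_s(\infty)=I-C_s\operatorname{diag}\big(z/(z-\lambda_j)\big)Q_s^{-1}C_s^*$.*

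*(c) For $j\notin s$, we have $M_s-M_{s\cup\{j\}}=ff^*$, where*

$$f=f(s,j)=\sqrt{1-|\lambda_j|^2}\;\Theta_s(\infty)\frac a{|a|},\qquad a=\Theta_s^{-1}(\lambda_j)c_j. \tag{3}$$

*Proof.* Start with $\Theta_\emptyset=I$ and set

$$\Theta_{s\cup\{j\}}=\Theta_s\big(I+(\beta_j-1)aa^*/|a|^2\big)U,$$

where the unitary $U$ makes the value at infinity positive definite. Part (a) follows by induction.

Let $H^2$ be the space of square summable series $\sum_{t\ge0}g_tz^{-t}$ with coefficients in $\mathbb C^p$. The functions $k_j=c_jz/(z-\lambda_j)$ satisfy $\langle g,k_j\rangle=c_j^*g(1/\bar\lambda_j)$, and their Gram matrix is $Q_s$. Since $\Theta_s(1/\bar z)^*=\Theta_s^{-1}(z)$, part (a) shows that $k_j\perp\Theta_sH^2$ for $j\in s$. This subspace has codimension $|s|$, so these $k_j$ span its complement.

The projection of a constant $x$ on $\Theta_sH^2$ is $\Theta_s\Theta_s(\infty)x$. Computing the complementary projection through the Gram matrix gives (b). In particular $\Theta_s(\infty)^2=M_s$, and (c) follows from the recursion at infinity.

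Finally, the unit vector $(c_j/|c_j|)\prod_{i\ne j}\beta_i$ is orthogonal to every $k_i$ with $i\ne j$. Its inner product with $k_j$ has modulus at least $\gamma|c_j|$. Hence $(Q_s^{-1})_{jj}\le(\gamma|c_j|)^{-2}$. Taking traces bounds both $Q_s$ and $Q_s^{-1}$. □

By (b), $\Theta_s$ does not depend on the order of the factors or on the scaling of the $c_j$. It is real when $s$ is a pattern. By (a),

$$\mu^2I\preceq M_s\preceq I,$$

and for $j\notin s$ the singular values of $\Theta_s^{-1}(\lambda_j)=\Theta_s(1/\bar\lambda_j)^*$ lie in $[\gamma,1]$. By (2), the first two derivatives of $M_s$ in the parameters $(\lambda_j,c_j)$ have norm $\lesssim1$.

For a pattern $s$, define the *reflection* $G_s$ of $G_0$ by

$$L_s=M_s^{-1/2},\qquad S_s=L_sS_0\Theta_s,\qquad G_s=I-S_s^{-1}.$$

The empty pattern gives $G_0$. Also put

$$\chi=\|S_0\|_\infty\|S_0^{-1}\|_\infty,\qquad \epsilon_0=\gamma/\|S_0^{-1}\|_\infty.$$

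**Proposition III.2.** *Let $G_0$ be $\kappa$-regular and let $s$ be a pattern.*

*(a) $G_s$ is a strictly proper real plant of order $n$ that is stabilized by $u=y$. Its poles are $1/\bar\lambda_j$ for $j\in s$ and $\lambda_j$ for $j\notin s$. Moreover $\|S_s\|_\infty\le\|S_0\|_\infty/\mu$ and $\|S_s^{-1}\|_\infty\le\|S_0^{-1}\|_\infty$.*

*(b) Its steady state output has the law of $(L_sy^0_t)_t$, where $y^0=S_0v$.*

*(c) $S_s(1/\bar\lambda_j)$ is singular for $j\in s$, and has smallest singular value at least $\epsilon_0$ for $j\notin s$. Hence $\|S_s-S_{s'}\|_\infty\ge\epsilon_0$ for $s\ne s'$.*

*Proof.* The function $S_s$ is stable and equals $I$ at infinity. In $S_s^{-1}=\Theta_s^{-1}S_0^{-1}L_s^{-1}$, the first factor cancels the poles $\lambda_j$, $j\in s$, and preserves the other poles of $S_0^{-1}$. It adds simple poles with rank one residues at $1/\bar\lambda_j$, $j\in s$, where $S_0$ is invertible. Thus $G_s$ has order $n$. Output feedback preserves minimality, so stability of $S_s$ gives internal stability. The norm bounds follow from $I\preceq L_s\preceq\mu^{-1}I$.

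Part (b) holds because $\Theta_sv$ is standard Gaussian white noise. Part (c) follows from the properties of $\Theta_s(1/\bar\lambda_j)$ above and the maximum principle. □

The innovation covariance of the output is $L_s^2$. The identity $\det L_s=\prod_{j\in s}|\lambda_j|^{-1}$ is Bode's sensitivity integral.

Reflections cover generic plants. Suppose a plant satisfying Assumption II.1 has simple nonzero poles off the circle. Suppose also that for no unstable pole $\zeta$ is $1/\bar\zeta$ an open or closed loop pole. Take the outer–inner factorization $S=\Theta(\infty)^{-1}S_0\Theta$, with $S_0^{\pm1}$ stable, $\Theta$ inner and $\Theta(\infty)\succ0$. Then $S_0^{-1}=\Theta S^{-1}\Theta(\infty)^{-1}$ has $n$ simple poles with rank one residues, and $\Theta$ satisfies Lemma III.1(a), which determines it. So the plant is a reflection of a $G_0$ that is regular for some $\kappa$.

Let $\mathbb P_s$ be the law of $y_1,\dots,y_T$ under $G_s$.

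**Lemma III.3.** $\operatorname{TV}(\mathbb P_s,\mathbb P_{s'})\le\chi\sqrt T\,\|L_s-L_{s'}\|_F$.

*Proof.* The covariance $\Sigma$ of $(y^0_1,\dots,y^0_T)$ has condition number at most $\chi^2$. Join $L_s$ to $L_{s'}$ by the segment $L(\tau)\succeq I$, $0\le\tau\le1$. The Gaussian family $(L(\tau)y^0_t)_{t\le T}$ has Fisher information $\frac12\|E+E^\top\|_F^2$, where

$$E=\Sigma^{-1/2}\big(I_T\otimes L(\tau)^{-1}(L_{s'}-L_s)\big)\Sigma^{1/2}.$$

This is at most $2\chi^2T\|L_s-L_{s'}\|_F^2$. By Cauchy–Schwarz, total variation is at most half the integral of the square root of the information. □

We can now prove the lower bound.

**Theorem III.4.** *Let $G_0$ be any $\kappa$-regular plant, let $s$ be a uniformly random pattern, and observe $G_s$ under Assumption II.1. Every estimator $\hat s$, even one given $G_0$, satisfies*

$$\Pr(\hat s=s)\le3\left(\frac{\chi^2}{\mu^2}\cdot\frac T{4^{N/d}}\right)^{1/4}.$$

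*The same bound holds for $\Pr(\|\hat S-S_s\|_\infty<\epsilon_0/2)$, for every estimator $\hat S$.*

*Proof.* Define $\eta>0$ by $\eta^2=2\chi\sqrt T\,2^{-N/d}/\mu$. It suffices to bound the probability by $2\eta$, so assume $\eta\le1$.

Since $L_s\succeq I$, we have $\|L_s-I\|_F\le\det L_s-1\le\mu^{-1}-1$. These matrices lie in the $d$-dimensional space of real symmetric matrices. Choose a maximal subset with pairwise distances exceeding $\eta/(\chi\sqrt T)$, and call its members centers. By volume comparison, their number is at most

$$\left(1+\frac{2(\mu^{-1}-1)\chi\sqrt T}{\eta}\right)^d\le\left(\frac{2\chi\sqrt T}{\mu\eta}\right)^d=2^N\eta^d.$$

Assign each pattern to a nearest center. By Lemma III.3, replacing its law by that of the center changes probabilities by at most $\eta$. Under a single law, the probabilities of the events $\{\hat s=s\}$ sum to at most one. Therefore

$$\sum_s\mathbb P_s(\hat s=s)\le2^N\eta+2^N\eta^d\le 2^N\cdot2\eta.$$

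The last claim follows from Proposition III.2(c), by rounding $\hat S$ to the nearest $S_s$. □

For the upper bound, define the *gap* of $G_s$ by

$$\Delta=\min_{s'\ne s}\|M_s-M_{s'}\|_F,$$

where $s'$ ranges over patterns.

**Theorem III.5.** *There are an absolute constant $\nu$ and an estimator, given only $n,p,\kappa,\delta$ and the data, with the following property. Let $G_s$ be a reflection of a $\kappa$-regular plant, observed under Assumption II.1. Let $T\ge2$ and $0<\delta\le1/2$, and suppose*

$$\epsilon_T:=\kappa^\nu\frac{\log^3(T/\delta)}{\sqrt T}<\Delta.$$

*Then with probability at least $1-\delta$,*

$$\|\hat S-S_s\|_\infty+\|\hat G-G_s\|_\infty\le\epsilon_T.$$

*Conversely, there is $s'\ne s$ such that any test between $G_s$ and $G_{s'}$ with both error probabilities at most $1/3$ needs $T\gtrsim\Delta^{-2}$.*

*Proof.* The converse follows from Lemma III.3 and $\|L_s-L_{s'}\|_F\lesssim\|M_s-M_{s'}\|_F$.

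For the upper bound, put $\epsilon=\log^3(T/\delta)/\sqrt T$ and $r=\lceil\kappa\log T\rceil$. Since $\Delta\le\sqrt p$, taking $\nu$ large makes $r\le T/2$ and makes $\epsilon$ smaller than any prescribed power of $1/\kappa$.

*The estimator.* Let $R_k=\mathbb E\,y_{t+k}y_t^\top$, and let $\tilde R_k$ be the average of the $T-k$ observed products. Each entry of $\tilde R_k$ is a quadratic form in a standard Gaussian vector, whose matrix has Frobenius norm $\lesssim T^{-1/2}$. By the Hanson–Wright inequality [18], such a form deviates from its mean by more than an absolute constant times that norm times $\log(2/\delta')$ with probability at most $\delta'$. A union bound gives, with probability at least $1-\delta$,

$$\max_{0\le k\le r}\|\tilde R_k-R_k\|\le\eta$$

for a known $\eta=\kappa^{O(1)}\log(T/\delta)/\sqrt T$.

Return any reflection of a $\kappa$-regular plant of order $n$ whose covariances are within $\eta$ of these $\tilde R_k$. On the event above, the true plant qualifies. Hats will denote quantities of the returned plant.

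*Recovering $G_0$ and $L_s$.* Write $L_sG_0L_s^{-1}=\sum_{i\ge1}\Gamma_iz^{-i}$. By Proposition III.2(b), this is the best linear predictor of the output, so

$$R_k=\sum_{i\ge1}\Gamma_iR_{k-i}\quad(k\ge1),\qquad L_s^2=R_0-\sum_{i\ge1}\Gamma_iR_{-i}. \tag{4}$$

We have $\sum_i\|\Gamma_i\|\lesssim1$ and $\sum_{i>r}\|\Gamma_i\|\lesssim1/T$. The block Toeplitz matrix $[R_{k-i}]_{i,k\le r}$ has inverse of norm $\lesssim1$, by the lower bound on the spectral density. It differs from its hatted version by at most $4r\eta$.

Subtract the equations (4) for the two plants, for $k\le r$. This gives

$$\sum_i\|\Gamma_i-\hat\Gamma_i\|+\|L_s^2-\hat L^2\|\lesssim r^2\eta\lesssim\epsilon.$$

Since $I\preceq L_s,\hat L\preceq\kappa I$, it follows that

$$\|L_s-\hat L\|+\|G_0-\hat G_0\|_\infty\lesssim\epsilon. \tag{5}$$

*Recovering the modes.* Let $Z_j=c_jb_j^*$. If $\psi$ is analytic and bounded by one on the closed unit disk, then (5) and the residue theorem give

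$$\Big\|\sum_i\psi(\lambda_i)Z_i-\sum_i\psi(\hat\lambda_i)\hat Z_i\Big\|\lesssim\epsilon. \tag{6}$$

Put $\psi_j=\prod_{i\ne j}\beta_i^{-1}$ and $\hat\beta=\prod_i\hat\beta_i$. Taking $\psi=\psi_j/\hat\beta$ gives $|1/\hat\beta(\lambda_j)|\lesssim\epsilon$.

The function $\hat\beta$ has modulus at most one at infinity and residues of modulus at most $\kappa$. Partial fractions give

$$|\hat\beta(z)|\le1+n\kappa\big/\min_i|z-\hat\lambda_i|.$$

So each $\lambda_j$ is within distance $\lesssim\epsilon$ of some $\hat\lambda_i$. By separation of the poles, this matching is a bijection that respects conjugation. Relabel accordingly.

Now take $\psi=\psi_j$ in (6). Since $|\psi_j'|\le\kappa$ on $|z|\le1-1/\kappa$, we obtain $\|Z_j-\hat Z_j\|\lesssim\epsilon$. Rescale $\hat c_j$ to equal $\hat Z_jb_j/|b_j|^2$. Then $|c_j-\hat c_j|\lesssim\epsilon$.

*Recovering the pattern.* The derivative bounds give $\|M_{\hat s}-\hat M_{\hat s}\|_F\lesssim\epsilon$. Also $\hat M_{\hat s}=\hat L^{-2}$, so (5) gives $\|\hat M_{\hat s}-M_s\|_F\lesssim\epsilon$. For large $\nu$ the sum is below $\Delta$, and hence $\hat s=s$.

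Lemma III.1(b) and (5) now give $\|\hat S-S_s\|_\infty\lesssim\epsilon$. The identity $\hat G-G_s=S_s^{-1}(\hat S-S_s)\hat S^{-1}$ finishes the proof. □

Equation (4) also shows why regression alone cannot identify an unstable plant. It estimates the stable function $L_sG_0L_s^{-1}$.

It remains to show that the gap is typically as large as Theorem III.4 permits. We use the following elementary estimate.

**Lemma III.6.** *Let $\theta$ be uniform on an axis parallel cube of side $\omega$ in $\mathbb R^m$. Let $\Psi$ be a $C^2$ map from the cube to a Euclidean space with $\|D^2\Psi\|\le\Lambda$, where $\Lambda>0$. For $\tau>0$, put $\ell=\lceil2m^{3/2}\Lambda\omega/\tau\rceil$. Then*

$$\Pr\big(|\Psi(\theta)|\le\epsilon,\ \sigma_r(D\Psi(\theta))\ge\tau\big)\le\left(\frac{4m^2\ell\,\epsilon}{\tau\omega}\right)^r.$$

*Proof.* If $\sigma_r(D\Psi)\ge\tau$, then some $r$ columns of $D\Psi$ have smallest singular value at least $\tau/m$. To see this, project onto the first $r$ left singular vectors and choose the $r$ columns with largest absolute determinant. By Cramer's rule, every projected column is a combination of these with coefficients of modulus at most one. The coefficient matrix thus has norm at most $m$.

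Fix one of the at most $m^r$ choices of columns, and fix the remaining coordinates. Divide the resulting $r$-dimensional slice into $\ell^r$ equal subcubes. On each, the Jacobian varies by at most $\tau/(2m)$.

If a subcube contains a point where the chosen columns have smallest singular value at least $\tau/m$, then $|\Psi(x)-\Psi(x')|\ge\tau|x-x'|/(2m)$ throughout it. Its intersection with $\{|\Psi|\le\epsilon\}$ therefore has volume at most $(4m\epsilon/\tau)^r$. Sum over subcubes and column choices, and divide by $\omega^r$. □

Let $\theta\in\mathbb R^{n(p+1)}$ list the real coordinates of the $(\lambda_j,c_j)$, using one pole from each mode. Keep the $b_j$ fixed. A *$\kappa$-regular cube* is an axis parallel cube of side at least $1/\kappa$ all of whose points give $\kappa$-regular plants. Every $\kappa_0$-regular plant is the center of such a cube, with $\kappa$ a fixed power of $\kappa_0$.

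**Theorem III.7.** *Let $\theta$ be uniform on a $\kappa$-regular cube, and fix any pattern $s$. With probability at least $1-1/\kappa$, the gap of $G_s$ satisfies $\Delta\gtrsim2^{-N/d}$.*

*Proof.* The first two steps apply to any patterns $t\subsetneq s$. Put $J=s\setminus t$.

*Step 1.* Let $\mathcal D$ be the derivative of $M_s$ with respect to the coordinates of the modes in $J$. We claim that

$$\sigma_p(\mathcal D)\gtrsim1,\qquad \sigma_d(\mathcal D)\gtrsim\lambda_{\min}(M_t-M_s). \tag{7}$$

For now, treat all $n$ pairs $(\lambda_j,c_j)$ as independent complex variables. For $j\in J$, Lemma III.1(c) gives $M_s=M_{s\setminus\{j\}}-f_jf_j^*$, where $f_j=f(s\setminus\{j\},j)$. Only the second term depends on $(\lambda_j,c_j)$.

Write $\Theta=\Theta_{s\setminus\{j\}}$, and let $a$ be the vector in (3) at the current parameters. The map $(\lambda_j,c_j)\mapsto f_j$ has the local right inverse $f\mapsto(\lambda,c)$ given by

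$$g=\Theta(\infty)^{-1}f,\qquad \lambda=\frac{\lambda_j}{|\lambda_j|}\sqrt{1-|g|^2},\qquad c=|a|\,\Theta(\lambda)\frac g{|g|}.$$

Its derivative at $f_j$ has norm $\lesssim1$. Indeed $|g|,|\lambda_j|\gtrsim1$, and $\Theta$ and $\Theta'$ have norm $\lesssim1$ at $\lambda_j$ by Lemma III.1(b).

Given a real symmetric $Y$, use this inverse to vary $(\lambda_j,c_j)$ so that, with the other pairs fixed, $f_j$ moves in the direction $Yf_j$. Add these variations over $j\in J$. The construction commutes with conjugation, so the result is a variation of $\theta$. It is linear in $Y$, has norm $\lesssim\|Y\|_F$, and is mapped by $\mathcal D$ to

$$-(YW+WY),\qquad W=\sum_{j\in J}f_jf_j^*.$$

The matrix $W$ is real and positive semidefinite. If its eigenvalues are $w_1\ge\dots\ge w_p$, then $Y\mapsto YW+WY$ has singular values $w_i+w_l$, $i\le l$. Hence $\sigma_p(\mathcal D)\gtrsim w_1\gtrsim1$ and $\sigma_d(\mathcal D)\gtrsim w_p$.

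Let $V$ consist of the columns $V_j$, $j\in J$, of $C_sQ_s^{-1}$. Block inversion in (2) gives

$$M_t-M_s=V\big[(Q_s^{-1})_{JJ}\big]^{-1}V^*,\qquad f_jf_j^*=\frac{V_jV_j^*}{(Q_s^{-1})_{jj}}.$$

Thus $M_t-M_s\preceq\|Q_s\|\|Q_s^{-1}\|W$, which proves (7).

*Step 2.* If $J$ contains $k'$ modes and $0<\tau<1$, then

$$\Pr\big(\lambda_{\min}(M_t-M_s)\le\tau^2\big)\le(3/\tau)^p(\kappa^\nu\tau)^{k'}. \tag{8}$$

Choose one index $j$ from each mode in $J$, and put $g_j=f(t,j)$. Lemma III.1(c) gives $M_t-M_s\succeq g_jg_j^*$ and $|g_j|\le1$. Take a $\tau$-net of the real unit sphere with at most $(3/\tau)^p$ points. On the event in (8), some $x$ in the net has $|x^\top g_j|\le2\tau$ for all chosen $j$. By (3), this implies

$$\big|x^\top\Theta_t(\infty)\Theta_t^{-1}(\lambda_j)c_j\big|\lesssim\tau.$$

Condition on all poles and on the $c_i$ with $i\in t$. The row vector multiplying $c_j$ is then fixed and has norm at least $\mu\gamma$. The real coordinates of the chosen $c_j$ are independent and uniform on intervals of length at least $1/\kappa$. So these $k'$ events are independent, and each has probability $\lesssim\tau$. This proves (8).

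*Step 3.* Return to the fixed pattern $s$. Let $s'$ differ from it in $k\ge1$ modes, and put $\Psi=M_s-M_{s'}$ and $t=s\cap s'$. One of the two patterns has at least $k/2$ modes outside $t$. The matrix belonging to the other pattern does not depend on those modes. Steps 1 and 2 therefore apply to a set of columns of $D\Psi$.

In particular, $\sigma_p(D\Psi)\gtrsim1$ everywhere. If $k\ge4p$, take $\tau=\kappa^{-2\nu-18}$ in (8). Its right side is then at most

$$(3/\tau)^{k/4}(\kappa^\nu\tau)^{k/2}\le\kappa^{-4k}.$$

There are at most $\kappa^k$ patterns at distance $k$. So outside an event of probability at most $1/(2\kappa)$, we have $\sigma_d(D\Psi)\gtrsim1$ for every $s'$ with $k\ge4p$.

Apply Lemma III.6 with $r=p$ to the at most $\kappa^{4p}$ patterns with $k<4p$, and with $r=d$ to the others. For an absolute constant $\nu'$,

$$\Pr(\Delta\le\epsilon)\le\frac1{2\kappa}+\kappa^{4p}(\kappa^{\nu'}\epsilon)^p+2^N(\kappa^{\nu'}\epsilon)^d.$$

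For $\epsilon=\kappa^{-\nu'-7}2^{-N/d}$, this is at most $1/\kappa$. □

**Corollary III.7.1.** *Let $\kappa\ge10$. Draw $G_0$ uniformly from a $\kappa$-regular cube, draw an independent uniform pattern $s$, and observe $G_s$ under Assumption II.1. Let $T^*$ be the least sample size at which some estimator achieves $\|\hat S-S_s\|_\infty<\epsilon_0/2$ with probability at least $2/3$. Then*

$$\kappa^{-\nu}\,2^{4N/(p(p+1))}\le T^*\le\kappa^\nu\,2^{4N/(p(p+1))}.$$

*If $\kappa=n^{O(1)}$, then $T^*=n^{O(1)}$ if and only if $p=\Omega(\sqrt{n/\log n})$.*

*Proof.* For the lower bound, condition on $G_0$ and apply Theorem III.4. For the upper bound, combine Theorem III.7 with Theorem III.5 at $\delta=1/10$, noting that $\epsilon_0\gtrsim1$. The logarithms are absorbed because $N\le\kappa$. The last claim uses $n/2\le N\le n$. □

Three remarks explain the role of the assumptions.

*Excitation removes the exponential cost.* Since $G_0$ has Lipschitz constant $\lesssim1$ near the circle, $S_0$ is analytic with norm $\lesssim1$ on $|z|\ge1-\kappa^{-\nu}$. So is $\Theta_s$, by Lemma III.1(b). The impulse response of $S_s$ thus satisfies $\|S^{(k)}\|\lesssim e^{-k/\kappa^\nu}$. If observed standard Gaussian white noise is added to the input, its covariance with the output at lag $k\ge1$ is $S^{(k)}$. The concentration bound used above then estimates $S_s$ with error $\lesssim\log^2(T/\delta)/\sqrt T$, whatever the gap.

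*Some knowledge of the order is necessary.* Let $s\ne\emptyset$ and $D=L_s^{-1}$. For each $q\ge1$, the function $(D+z^{-q}I)(I+z^{-q}D)^{-1}$ is inner after cancellations, and equals $D$ at infinity. Using it in place of $\Theta_s$ gives infinitely many distinct stabilized plants with the same output law. These are nonbasic representations in the sense of [10]. So the unknown order setting of [1] does not extend to these unstable plants in steady state.

*Steady state can be replaced by a polynomial delay.* Suppose the loop starts from rest and its first $t_0$ outputs are not recorded. The covariance of the record decreases by a positive semidefinite matrix of trace at most $\sum_{k>t_0}k\|S^{(k)}\|_F^2$. The steady state covariance has smallest eigenvalue $\gtrsim1$. The law therefore changes by $\lesssim e^{-t_0/\kappa^\nu}$ in total variation, uniformly in $T$, and Theorem III.4 holds with this term added. We claim no lower bound for a record that begins exactly at $x_0=0$, the initial condition used in [1].

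## IV. Examples and Computational Limits

The exponential cost already occurs for loops with a small sensitivity peak.

**Example IV.1.** Let $n=2N$ and $p\le n$, and take $\varrho\in(0,1)$ with $\varrho^n\ge1/2$. For $j=1,\dots,N$, choose any unit vector $c_j\in\mathbb C^p$ and put

$$\lambda_j=\varrho e^{\mathrm i\pi(2j-1)/n},\qquad b_j=\frac{1-\varrho}{2n}c_j.$$

Complete the list by conjugation. Then $\|G_0\|_\infty\le1/2$, so $S_0$ is stable with $\|S_0\|_\infty\le2$ and $\|S_0^{-1}\|_\infty\le3/2$. Also $\mu\ge1/2$. Differentiating $\prod_j\beta_j^{-1}=(z^n+\varrho^n)/(1+\varrho^nz^n)$ at a zero gives

$$\gamma=\frac{n\varrho^{n-1}(1-\varrho^2)}{1-\varrho^{2n}}\ge\frac12.$$

Thus $G_0$ is regular with $\kappa=2n/(1-\varrho)$, we have $\epsilon_0\ge1/3$, and every reflection has $\|S_s\|_\infty\le4$.

For $\varrho^n=1/2$ we have $\kappa\le4n^2$. By Theorem III.4, for a uniform pattern, any estimator attains $\|\hat S-S_s\|_\infty<1/6$ with probability at most $8(T/2^{n/d})^{1/4}$. A single input, single output loop therefore requires $\Omega(2^n)$ samples. By Corollary III.7.1, $2^nn^{O(1)}$ samples suffice after an inverse polynomial random perturbation.

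The estimator of Theorem III.5 involves a search over patterns. We now show that it cannot be made efficient in general, even when the gap is inverse polynomial.

Let $\mathcal H$ be the class of reflections with $\Delta\ge n^{-5}$ of the plants in Example IV.1 with $1-\varrho^2=n^{-4}$. Here $\kappa\le4n^5$. By Theorem III.5, polynomially many samples identify every member of $\mathcal H$ to any fixed inverse polynomial accuracy.

**Theorem IV.2.** *Suppose a randomized algorithm runs in time polynomial in $n$ and, for every plant in $\mathcal H$ observed under Assumption II.1, returns with probability at least $2/3$ a stable state space model $\hat S$, of any order, with $\|\hat S-S\|_\infty\le1/10$. Then NP = RP. This holds even if the algorithm is given $G_0$.*

*Proof.* Valiant and Vazirani [19] show that NP = RP if a randomized polynomial time algorithm finds, with probability at least $1/2$, the satisfying assignment of every formula that has exactly one. We may take the formula to be in 3-CNF, since the usual gate by gate encoding preserves the number of solutions.

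*From formulas to exact covers.* Create one element for each variable $i$, one for each clause $h$, and two elements $(h,i,0)$ and $(h,i,1)$ whenever $i$ occurs in $h$. For each variable $i$ and bit $b$, take the set

$$\{i\}\cup\{(h,i,1-b):h\ni i\}.$$

For each clause $h$ and each assignment $\xi$ to its variables that satisfies it, take

$$\{h\}\cup\{(h,i,\xi_i):i\in h\}.$$

Exact covers by these indexed sets correspond bijectively to satisfying assignments.

Now add a new private element to each set, and add the singleton of that element to the family. This preserves the bijection. Call the resulting family $\mathcal F$, and let $q$ be the number of elements.

*From sets to modes.* Put $p=2q$, $N=\sum_{F\in\mathcal F}|F|$, $n=2N$ and $\alpha=1-\varrho^2=n^{-4}$. For each $F$, take the $|F|$ columns of the unitary Fourier matrix on the coordinates in $F$, extended by zero to $\mathbb C^q$. Call all these vectors $\phi_1,\dots,\phi_N$. Use Example IV.1 with

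$$c_j=\frac1{\sqrt2}\begin{bmatrix}\phi_j\\ \mathrm i\phi_j\end{bmatrix}.$$

Assume there is exactly one exact cover. Then $q\le N$, so $p\le n$. Let $s^*$ consist of all modes of the sets in the cover. The corresponding $\phi_j$ form an orthonormal basis of $\mathbb C^q$. Since $c_j^\top c_l=0$ for $j,l\le N$, the columns of $C_{s^*}$ form an orthonormal basis of $\mathbb C^p$. By (2),

$$Q_{s^*}=\alpha^{-1}I,\qquad M_{s^*}=(1-\alpha)I,\qquad L_{s^*}=\varrho^{-1}I. \tag{9}$$

These identities are exact. So the output law is known without knowing the cover.

*The gap.* For $i\ne j$ we have $|1-\bar\lambda_i\lambda_j|\ge2\varrho\sin(\pi/n)\ge2/n$. Hence for every pattern, $\alpha Q_s=I+E$ with $\|E\|\le\alpha n^2/2\le1/2$. Since $\|C_s\|^2\le n$,

$$\|M_s-(I-\alpha C_sC_s^*)\|\le\alpha^2n^3=\alpha/n. \tag{10}$$

Let $m_F$ be the number of modes of $F$ that belong to $s$. The diagonal entry of $C_sC_s^*$ at element $e\le q$ is

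$$\sum_{F\ni e}\frac{m_F}{|F|}.$$

If $0<m_F<|F|$ for some $F$, then the entry at its private element is $m_F/|F|$ plus an integer. It differs from one by at least $1/|F|\ge2/n$. Otherwise $s$ selects whole sets, and the entry counts those containing $e$. Unless $s=s^*$, some count differs from one.

By (9) and (10), every $s\ne s^*$ therefore satisfies

$$\|M_s-M_{s^*}\|\ge2\alpha/n-\alpha/n=n^{-5}.$$

Thus $G_{s^*}\in\mathcal H$.

*The reduction.* By (9) and Proposition III.2(b), the output of $G_{s^*}$ has the law of $\varrho^{-1}S_0v$. The covariance of $T$ outputs of $S_0v$ lies between $\frac49I$ and $4I$. It can be computed in time polynomial in $n$, $T$ and the number of bits required. So the polynomially many bits that the algorithm reads can be sampled in polynomial time, to within total variation $1/100$.

Run the algorithm on this record. With probability greater than $1/2$, it returns an accurate $\hat S$. By Proposition III.2(c) and the maximum principle, the smallest singular value of $\hat S(1/\bar\lambda_j)$ is then at most $1/10$ for $j\in s^*$, and at least $1/3-1/10$ otherwise. Evaluation at sufficiently close rational points separates the two cases in polynomial time. This recovers $s^*$, and with it the satisfying assignment. □

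## V. Conclusion

Under Assumption II.1, the expectation in [1] that unstable plants can be learned without excitation is correct for reflections with positive gap. Their error eventually decays as $T^{-1/2}$, up to logarithms. For the random plants of Corollary III.7.1, accurate estimation begins only after $2^{4N/(p(p+1))}$ samples, up to powers of the condition number. Even where polynomially many samples suffice, the estimation problem can be NP-hard.

We have not optimized the powers of $\kappa$. The analysis does not cover process noise or records that begin at a known state. The hardness result is worst case, and it remains open whether random plants with $p$ near $\sqrt{n/\log n}$ can be identified in polynomial time.
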